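\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{hp}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}
\newcommand{\Bi}{\mathcal B}
\newcommand{\Kop}{\mathsf K}
\newcommand{\Lop}{\mathsf L}
\newcommand{\kop}{\mathsf k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{A Short Proof of Bootstrap Validity for a Specification Test with Generated Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{L} proposed a wild bootstrap test for index models with a nonparametrically generated regressor. We give a short proof of its uniform influence function representation, its asymptotic level and its consistency. The proof tracks one property of estimation errors, near-orthogonality to centered variables, which kernel smoothing creates and preserves. A single expansion then covers the estimator and the test, in the sample and in the bootstrap. No entropy bound for smooth functions and no Hessian is needed. We also observe that the original smoothness and trimming conditions contradict each other. Our proof does not use this contradiction: it works under conditions that we show can be met without undersmoothing.
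\end{abstract}

\noindent\textbf{Keywords}: Specification Testing, Wild Bootstrap, Generated Regressors, Twicing.

\noindent\textbf{JEL Classification}: C12, C14

\section{Introduction}
Control functions, sample selection and games with incomplete information all lead to index restrictions in which one regressor must first be estimated nonparametrically. \citet{L} constructed a bootstrap test of such restrictions. With $Y,D\in\R$, $X\in\R^{p_X}$, $Z\in\R^p$ and $H(Z)=\E\{D|Z\}$, the hypothesis is
\begin{equation}
\mathcal H_0:\ \E\{Y|\nu(X,H(Z))\}=\E\{Y|q(\beta_0,X,H(Z))\}\quad\text{for some }\beta_0\in B,
\end{equation}
and $\mathcal H_1$ is its negation. The maps $\nu$ and $q$ are known, $q$ takes values in $\R^d$, and each $q(\beta,X,H(Z))$ is a measurable function of $\nu(X,H(Z))$. The main theorem of that paper is its Proposition 3.1, which rests on its Proposition 2.2. It states that the bootstrap reproduces the influence function of the test process, and that the test has the right level and is consistent.

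Our main contribution is a simpler proof. The original one bounds derivatives of the estimators up to an order that grows with the dimension, places the estimators in classes of small entropy, and applies stochastic equicontinuity term by term. It does so separately for the estimator of $\beta_0$, the test process and their two bootstrap versions. This takes thirteen lemmas, most with many parts, and further results from \citet{LL}.

We call a vector of estimation errors \emph{tame} if it is small and its sample covariance with any conditionally centered variable is smaller by a further factor $n^{-1/4}$. The proof then rests on three observations.
\begin{enumerate}
\item Kernel smoothing makes \emph{every} small vector tame, however it depends on the data. Hence one lemma handles the nested smoothing steps, the bootstrap responses and the random trimming.
\item Bias-corrected residuals are nearly orthogonal to smooth functions, because the kernel matrix is symmetric. This gives the effect of the generated regressor in a few lines.
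\item The least squares score and the test process are both inner products of the same residual with a weight whose error is tame. One expansion therefore serves for all four objects above.
\end{enumerate}
The outside tools are Bernstein's inequality, a moment inequality for martingales and the central limit theorem in a Hilbert space.

Our second contribution concerns the hypotheses. The six assumptions of \citet{L} cannot hold together (Proposition \ref{prop:empty}), so the printed theorem is true for a trivial reason. Since this says nothing about the test, we never use it in the proof. We work under Assumptions \ref{a:sample}--\ref{a:id}, which follow from the original ones clause by clause, and Assumption \ref{a:extra}, which spells out nondegeneracy and smoothness requirements that the original leaves unstated. Proposition \ref{prop:example} shows that these conditions are compatible, and that the theorem becomes false if the unstated smoothness requirement is deleted.

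\medskip
\noindent\textbf{Related literature}. The test and its influence function are due to \citet{L}, and we know of no other proof of the theorem. Entropy methods for generated regressors are developed by \citet{EJL} and \citet{MRS}. \citet{Es} avoids such methods through cross-fitting and orthogonal moments, which requires a different statistic.

Our argument is closer to the $U$-statistic tradition of \citet{PSS} and \citet{AP}. The link between twicing and products of estimation errors is due to \citet{NHR}. From \citet{L} we keep identity \eqref{eq:sym}, the identification argument in Lemma \ref{lem:cons} and the plan of the proof of consistency. The orthogonality of the index gradient is classical \citep{KS}, as is the moment argument of \citet{Bi}. The use of two bootstrap copies goes back to \citet{Ho}; see \citet{BK}.

\medskip
\noindent\textbf{Organization of the paper}. Sections \ref{sec:test} and \ref{sec:boot} state the results for the statistic and for its bootstrap version. Section \ref{sec:scope} compares our assumptions with the original ones. The proof occupies Appendices \ref{app:A}--\ref{app:C}. Appendix \ref{app:D} supports Section \ref{sec:scope} only.

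\section{The Test}\label{sec:test}
Write $U=(X,Z)$ and $W(\beta)=q(\beta,X,H(Z))$. Let $f_U$, $f_Z$ and $f_\beta$ be the densities of $U$, $Z$ and $W(\beta)$. For a weight function $\varphi$ and $s$ in a set $\mathcal S$, put
\begin{gather*}
G_\beta(w)=\E\{Y|W(\beta)=w\},\qquad g(\beta)=G_\beta(W(\beta)),\\
\varphi_s=\varphi(s^T\nu(X,H(Z))),\qquad \iota_{s,\beta}(w)=\E\{\varphi_s|W(\beta)=w\}.
\end{gather*}
The sample mean is $\Pn$, and $\nabla$ is the total derivative in $\beta$.

\subsection{The Test Statistic}
We recall the statistic of \citet{L} in vector form. Variables are identified with the vectors of their $n$ sample values, and products and ratios are taken coordinatewise. Let $\wh f_U$ be the density estimator of $U$ with kernel $K_0$ and bandwidth $h_0$. For a threshold $\tau=\tau_n>0$, set
\[
\wh t_i=\mathbb I\{\wh f_U(U_i)\ge\tau\},\qquad \ip ab=\frac1n\sum_i\wh t_i\,a_ib_i .
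\]

\noindent\textbf{First step}. With $L(z)=h_H^{-p}K_H(z/h_H)$, define
\[
\wh f_{Z,i}=\frac1n\sum_jL(Z_i-Z_j),\qquad (\Lop y)_i=\frac1n\sum_j\wh t_j\,y_jL(Z_i-Z_j).
\]
The kernel estimator of $H$ and its bias-corrected version are
\[
\wh H_i=\frac{1}{n\wh f_{Z,i}}\sum_jD_jL(Z_i-Z_j),\qquad \wt H=\wh H+\Lop(D-\wh H)/\wh f_Z .
\]

\noindent\textbf{Second step}. With $K_h(w)=h^{-d}K(w/h)$ and vectors $y,u$, define
\[
(\Kop_{\beta,u}y)_i=\frac1n\sum_j\wh t_j\,y_jK_h\big(q(\beta,X_i,u_i)-q(\beta,X_j,u_j)\big),\qquad
\wh G(\beta;y,u)=\frac{\Kop_{\beta,u}y}{\Kop_{\beta,u}1}.
\]
The estimator $\wh\beta$ minimizes $\Pn\wh t\,\{Y-\wh G(\beta;Y,\wt H)\}^2$ over $B$.

\medskip
\noindent\textbf{Third step}. Let $\Kop=\Kop_{\wh\beta,\wt H}$ and $e=Y-\wh G(\wh\beta;Y,\wt H)$. The bias-corrected residual is $\wt\varepsilon=e-\Kop e/\Kop1$. For a finite measure $\mu$ on $\mathcal S$, the process and the statistic are
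\[
R_n(s)=\sqrt n\,\big\langle\wt\varepsilon\,\Kop1,\ \varphi(s^T\nu(X,\wt H))\big\rangle,\qquad S_n=\int|R_n(s)|^2d\mu(s).
\]

\subsection{Assumptions and Asymptotic Behavior of the Test Statistic}

\begin{hp}\label{a:sample}
The observations $(Y_i,X_i,Z_i,D_i)$ are iid and bounded, and $\E\{Y|U\}=\E\{Y|\nu(X,H(Z))\}$. The set $\mathcal S$ is a compact neighborhood of $0$. The function $\varphi$ is analytic, and $\varphi^{(l)}(0)\neq0$ for all $l\ge0$.
\end{hp}

\begin{hp}\label{a:reg}
(i) $f_U$, $f_Z$ and $f_\beta$ are bounded, uniformly in $\beta$.
(ii) $\nu(x,u)$, $\partial_u\nu$, $q(\beta,x,u)$, $\partial_uq$, $\partial_\beta q$ and $\partial_u\partial_\beta q$ are Lipschitz on bounded sets.
(iii) $G_\beta(w)$, $\partial_wG_\beta(w)$, $\partial_\beta G_\beta(w)$, $\iota_{s,\beta}(w)$ and $\E\{g(\beta')|W(\beta)=w\}$ are bounded and Lipschitz in $(s,\beta,\beta',w)$.
(iv) The kernels are even, bounded and compactly supported, and $K$ is $C^3$.
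\end{hp}

Under either hypothesis, $\beta_0$ denotes the minimizer in Assumption \ref{a:id} below. Under $\mathcal H_0$ this is the true parameter. We omit the argument $\beta$ when it equals $\beta_0$. The smoothed densities and smoothing biases are
\begin{gather*}
\bar f_U=\E\wh f_U,\qquad \bar f_Z=L*f_Z,\qquad \bar f_\beta=K_h*f_\beta,\\
\Bi_H=L*(Hf_Z)-H\bar f_Z,\qquad \Bi_\beta[m]=K_h*(mf_\beta)-m\bar f_\beta .
\end{gather*}
We abbreviate $f_W=f_{\beta_0}(W)$ and $\bar f_W=\bar f_{\beta_0}(W)$.

\begin{hp}\label{a:bias}
For some $r,r_H\ge1$, uniformly in $s$, in $\beta$ and over the support of $U$:
(i) $\Bi_H(Z)=O(h_H^{r_H})$.
(ii) At $w=W(\beta)$, the functions $\Bi_\beta[\iota_{s,\beta}]$ and $\Bi_\beta[G_\beta]$ are $O(h^r)$, and the gradient of the latter in $(\beta,w)$ is $O(h^{r-1})$. Also $\nabla\{\bar f_\beta(W(\beta))\}=O(1)$.
(iii) $\E|\bar f_W-f_W|=O(h)$ and $(\bar f_W-f_W)\,\partial_wG(W)=O(h^r)$.
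\end{hp}

Let $p_n=\Pr\{\bar f_U(U)\le5\tau/4\}$, and let $\mathcal U_n$ be the part of the support of $U$ where $\bar f_U\ge\tau/2$. Define
\begin{align*}
d_H&=\sqrt{\frac{\log n}{nh_H^p}}+h_H^{r_H},& \rho_H&=\frac{d_H}{\tau^3}+\frac{p_n}{h_H^p\tau^2},\\
d_G&=\sqrt{\frac{\log n}{nh^d}}+h^r,& \rho&=d_G+\frac{p_n}{h^d}+\frac{\rho_H}{h}.
\end{align*}

\begin{hp}\label{a:rates}
(i) The bandwidths and $\tau$ tend to zero, $h=o(\tau)$, and $\log n/(nh_0^{p_X+p})=o(\tau^2)$.
(ii) $p_n=o(n^{-1/2})$ and $\rho=o(h\tau^2n^{-1/4})$.
(iii) For some $c>0$ and all large $n$, $\bar f_Z(Z)\ge c\tau$ and $\inf_\beta\bar f_\beta(W(\beta))\ge c\tau$ on $\mathcal U_n$.
\end{hp}

\begin{hp}\label{a:id}
$B$ is compact and convex, and $\E\{Y-g(\beta)\}^2$ has a unique minimizer $\beta_0$, which is interior to $B$.
\end{hp}

To write the influence function, set
\begin{gather*}
\varepsilon=Y-g,\quad V=D-H(Z),\quad \varphi_s^\perp=\varphi_s-\iota_s(W),\quad \dot g=\nabla g(\beta_0),\\
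\gamma=\partial_wG(W)^T\partial_uq(\beta_0,X,H(Z)),\quad \Sigma=\E\dot g\dot g^T,\quad c_s=\E f_W\varphi_s^\perp\dot g,\\
a_s=\E\{\gamma f_W\varphi_s^\perp|Z\},\quad \dot a=\E\{\gamma\dot g|Z\},\quad b_s^1=c_s^T\Sigma^{-1}\dot g,\quad b_s^2=c_s^T\Sigma^{-1}\dot a,
\end{gather*}
and
\begin{equation}
\Psi_s=\varepsilon\,(f_W\varphi_s^\perp-b_s^1)-V\,(a_s-b_s^2).
\end{equation}
This is the influence function of \citet{L}. Indeed, the part $\partial_\beta G_\beta(W)$ of $\dot g$ is a function of $W$ and drops out of $c_s$. The original prints $\Sigma$ where its own first-order condition gives $\Sigma^{-1}$. For a function $a$ of $Z$, let
\[
\bar a(z)=\E\big[L(z-Z)\,a(Z)/\max\{\bar f_Z(Z),c\tau\}\big].
\]

\begin{hp}\label{a:extra}
(i) Under $\mathcal H_0$, $\Sigma$ is nonsingular.
(ii) Under $\mathcal H_0$, $\bar a-a=o(n^{-1/4})$ for $a=\dot a$ and $a=a_s$, uniformly on $\mathcal U_n$ and in $s$.
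(iii) The support of $\mu$ contains a neighborhood of $0$, and under $\mathcal H_0$, $\int\E|\Psi_s|^2d\mu(s)>0$.
\end{hp}

Part (i) is needed to define $\Psi_s$. Part (iii) is used only for level and power, and excludes cases such as $\mu=\delta_0$, where $S_n=0$. Part (ii) says that the first-step kernel can approximate $a$. It holds if $K_H$ has order $r_H$, $a$ has $r_H$ bounded derivatives, and $f_Z/\max\{\bar f_Z,c\tau\}=1+O(d_H/\tau)$ on the kernel windows around the points of $\mathcal U_n$.

\begin{prop}\label{prop:asy}
Under Assumptions \ref{a:sample}--\ref{a:extra} and $\mathcal H_0$,
\[
\sup_{s\in\mathcal S}|R_n(s)-\sqrt n\,\Pn\Psi_s|=o_P(1).
\]
\end{prop}

\section{The Bootstrap Test}\label{sec:boot}
Let $\xi_1,\dots,\xi_n$ be bounded iid weights with mean $0$ and variance $1$, independent of the data. With $\check G=\wh G(\wh\beta;Y,\wh H)$, the scheme of \citet{L} sets
\begin{gather*}
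Y^*=\check G+\xi(Y-\check G),\qquad D^*=\wh H+\xi(D-\wh H),\\
\wh H^*=\Lop D^*/\wh f_Z,\qquad \wt H^*=\wh H^*+\Lop(D^*-\wh H^*)/\wh f_Z .
\end{gather*}
Running the second and third steps on $(Y^*,\wt H^*)$ in place of $(Y,\wt H)$ gives $\wh\beta^*$, $R_n^*$ and $S_n^*$. For $\alpha\in(0,1)$, the critical value $\wh c_{1-\alpha}$ is the $(1-\alpha)$-quantile of $S_n^*$ given the data.

\begin{prop}\label{prop:boot}
Let Assumptions \ref{a:sample}--\ref{a:extra} hold.
\begin{enumerate}
\item[(i)] Under $\mathcal H_0$, $\sup_{s\in\mathcal S}|R_n^*(s)-\sqrt n\,\Pn\xi\Psi_s|=o_P(1)$, for the joint law of the data and the weights.
\item[(ii)] Under $\mathcal H_0$, $\Pr(S_n>\wh c_{1-\alpha})\to\alpha$.
\item[(iii)] Under $\mathcal H_1$, $\Pr(S_n>\wh c_{1-\alpha})\to1$.
\end{enumerate}
\end{prop}

\section{Scope of the Assumptions}\label{sec:scope}
We refer to the six assumptions of \citet{L}, in order, as A--F. They give our Assumptions \ref{a:sample}--\ref{a:id} as follows.

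Assumption \ref{a:sample} is A, Assumption \ref{a:reg} is contained in B, C and F(ii), and Assumption \ref{a:id} is F(i).

By B and C, the functions $f_\beta$, $G_\beta$, $\partial_\beta f_\beta$, $\partial_\beta G_\beta$ and $\iota_{s,\beta}$ have $r$ bounded derivatives on $\R^d$, and $K$ has order $r$. For any product $m$ of them, Taylor's formula gives $K_h*m-m=O(h^r)$, with $w$-gradient $O(h^{r-1})$. Since
\[
\Bi_\beta[m]=\{K_h*(mf_\beta)-mf_\beta\}-m\,\{K_h*f_\beta-f_\beta\},
\]
and likewise for $\Bi_H$, Assumption \ref{a:bias} follows.

Assumption \ref{a:rates}(i) is contained in E(ii). By B(iv), C(iii) and E(ii), $\bar f_U-f_U=o(\tau)$. So our $p_n$ is at most the original one, and $f_U\ge\tau/4$ on $\mathcal U_n$. Assumption \ref{a:rates}(iii) then follows from E(i), as $\bar f_Z-f_Z$ and $\bar f_\beta-f_\beta$ are also $o(\tau)$. Finally, E(iii) gives $p_n=o(n^{-1/2})$, and the four terms of $\rho/(h\tau^2)$ are
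\[
\frac{d_G}{h\tau^2},\qquad \frac{p_n}{h^{d+1}\tau^2},\qquad \frac{d_H}{h^2\tau^5},\qquad \frac{p_n}{h_H^ph^2\tau^4}.
\]
These are $o(n^{-1/4})$ by D(i), E(iii), D(ii) and E(iv), respectively.

We have no use for the convexity condition E(v), the five rate conditions tied to high-order derivatives, second derivatives in $\beta$, or smoothness of $K_H$.

Assumption \ref{a:extra} has no counterpart in A--F. Nevertheless it excludes no model covered by them, for the following reason.

\begin{prop}\label{prop:empty}
If $Z$ is bounded and $f_Z$ is Lipschitz on $\R^p$, then $\Pr\{f_Z(Z)\le\tau\}\ge c'\tau^2$ for some $c'>0$ and all small $\tau$. Consequently A--F cannot hold together.
\end{prop}

Thus Propositions \ref{prop:asy} and \ref{prop:boot} contain the original statements. Unlike A--F, our assumptions let densities jump at the edge of their support, and this makes them satisfiable.

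\begin{prop}\label{prop:example}
(i) There is a null model satisfying Assumptions \ref{a:sample}--\ref{a:extra} with $\sqrt n\,h^r\to\infty$ and $\sqrt n\,h_H^{r_H}\to\infty$.

(ii) There is a null model satisfying all of them except \ref{a:extra}(ii), with $f_U$ of class $C^2$ on its support and $H$ of class $C^{r_H}$, in which $|R_n(s)|\to\infty$ in probability for some $s$.
\end{prop}

By part (ii), a condition like \ref{a:extra}(ii) is required by the result itself. The original argument passes over it in its Lemma C.2, which asserts a first-step expansion for weights with no smoothness in $z$. Our assumptions remain restrictive at the boundary: the example has regression functions that are flat there. We make no claim about densities that vanish continuously.

\appendix
\section*{Appendix}
\noindent\textbf{Conventions}. Let $O_i=(Y_i,U_i,D_i,\xi_i)$, and let $O$ be a generic copy. A \emph{function} is a nonrandom map on the support of $O$, or of two copies of $O$. It may depend on $n$ and on $\theta=(s,\beta,\beta')\in\mathcal S\times B^2$, and it must be Lipschitz in $\theta$ with a constant bounded by a power of $n$. All functions below qualify by Assumption \ref{a:reg}, since the bandwidths and $\tau$ exceed a negative power of $n$. ``Bounded'' means uniformly in $n$ and $\theta$. Vector or complex values are treated one real coordinate at a time.

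For a random vector $v\in\R^n$, orders such as $v=O_P(\eta)$ refer to $\sup_\theta\max_i\wh t_i|v_i|$. Scalar bounds are also uniform in $\theta$, so estimators may be substituted for $\beta$ and $\beta'$.

By Lemma \ref{lem:sums}(i), $\max_i|\wh f_U(U_i)-\bar f_U(U_i)|=o_P(\tau)$. So, with probability tending to one, $\wh t_i=1$ implies $U_i\in\mathcal U_n$, and $\wh t_i=0$ implies $\bar f_U(U_i)\le5\tau/4$. We work on this event. By Markov's inequality,
\begin{equation}\label{eq:trim}
\Pn(1-\wh t\,)=O_P(p_n)=o_P(n^{-1/2}).
\end{equation}

\noindent\textbf{Tame vectors}. Let $A$ be one of $Z$, $W$, $U$, and let $\eta\ge n^{-1/2}$. We write $v=\T_A(\eta)$ if
\[
v=O_P(\eta)\quad\text{and}\quad\ip\zeta v=O_P(\eta n^{-1/4})
\]
for every bounded function $\zeta(O)$ with $\E\{\zeta|A\}=0$. We write $v=\N_A$ if this holds for some $\eta=o(n^{-1/4})$; then $\ip\zeta v=o_P(n^{-1/2})$. Tame vectors can be added and rescaled, and tameness for $Z$ or $W$ implies tameness for $U$. We use three rules.
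\begin{enumerate}
\item[(R1)] A vector that is $O_P(\eta n^{-1/4})$ is $\T_A(\eta)$.
\item[(R2)] A function of $A$ that is $O(\eta)$ on $\mathcal U_n$ is $\T_A(\eta)$.
\item[(R3)] Call $m$ an \emph{$A$-multiplier} if it is within $O_P(n^{-1/4})$ of a bounded function of $A$. Then $m\,\T_A(\eta)=\T_A(\eta)$.
\end{enumerate}
The first rule is immediate. For the second, truncate the function at a multiple of $\eta$ and use \eqref{eq:trim} and Lemma \ref{lem:sums}(i). For the third, absorb the bounded function into $\zeta$ and apply (R1) to the rest.

\section{Asymptotic Analysis}\label{app:A}
\subsection{Proof of Propositions \ref{prop:asy} and \ref{prop:boot}(i)}
The two cases share the following notation, which is also used in the lemmas.
\begin{center}
\begin{tabular}{l|cccccc}
&$\omega$&$y$&$u$&$\bar\beta$&$\beta^\circ$&$H^\circ$\\[2pt]\hline
\rule{0pt}{15pt}sample&$1$&$Y$&$\wt H$&$\wh\beta$&$\beta_0$&$H$\\
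bootstrap&$\xi$&$Y^*$&$\wt H^*$&$\wh\beta^*$&$\wh\beta$&$\wh H$
\end{tabular}
\end{center}
Let $e=y-\wh G(\bar\beta;y,u)$ and $\Delta=n^{-1/2}+|\bar\beta-\beta_0|$. Lemma \ref{lem:cons} gives $\Delta=o_P(1)$. Under $\mathcal H_0$, $\E\{\omega\varepsilon|U\}=0$. The argument is run first for the sample, so in the bootstrap case we may use $\wh\beta-\beta_0=O_P(n^{-1/2})$ from Step 3.

\medskip
\noindent\emph{Step 1: the residual.} In the bootstrap case, Lemma \ref{lem:fit}(i) applied to $(Y,\wh H)$ gives
\[
Y^*-(g+\xi\varepsilon)=(1-\xi)(\check G-g)=O_P(\rho/\tau).
\]
So that lemma applies to $(y,u)$ in both cases. Use its part (ii) at $\beta_0$, and integrate the gradient in its part (i) from $\beta_0$ to $\bar\beta$. As $\nabla g$ is Lipschitz,
\[
\wh G(\bar\beta;y,u)=g+\dot g^T(\bar\beta-\beta_0)+\gamma(u-H)+\N_W+o_P(\Delta).
\]
The same formula holds for $\check G$, with $(\wh\beta,\wh H)$ in place of $(\bar\beta,u)$. Subtracting gives
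\begin{equation}\label{eq:res}
e=\omega\varepsilon-\dot g^T(\bar\beta-\beta^\circ)-\gamma(u-H^\circ)+\N_W+o_P(\Delta)-\big[\xi(\check G-g)\big],
\end{equation}
where the bracket is present only in the bootstrap. There, by Lemma \ref{lem:first}(i), $\check G-g=\dot g^T(\wh\beta-\beta_0)+\N_U+o_P(\Delta)$. Since $\xi$ is centered, the bracket has inner product $o_P(\Delta)$ with any bounded function of $U$. In both cases $e-\omega\varepsilon=o_P(n^{-1/4})+O_P(\Delta)$.

\medskip
\noindent\emph{Step 2: one expansion.} Let $\wh\psi(\beta)=\psi(\beta)+\N_U$, where $\psi(\beta)$ is a bounded function of $U$, Lipschitz in $\beta$ uniformly in $n$ and $s$. Suppose that $\psi=\psi(\beta_0)$ satisfies $\E\{\psi|W\}=0$. We claim that
\begin{equation}\label{eq:master}
\ip e{\wh\psi(\bar\beta)}=\Pn\omega\varepsilon\psi-\E\{\psi\dot g^T\}(\bar\beta-\beta^\circ)-\ip{\gamma\psi}{u-H^\circ}+o_P(\Delta).
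\end{equation}
The difference $\wh\psi(\bar\beta)-\psi$ is $o_P(n^{-1/4})+O_P(\Delta)$, so its inner product with $e-\omega\varepsilon$ is $o_P(\Delta)$. Its inner product with $\omega\varepsilon$ is also $o_P(\Delta)$. For the part $\wh\psi(\bar\beta)-\psi(\bar\beta)$ this is tameness. For the part $\psi(\bar\beta)-\psi$, apply Lemma \ref{lem:sums}(i) and \eqref{eq:trim} to the bounded centered function
\[
\omega\varepsilon\,\{\psi(\beta)-\psi\}\big/\big(n^{-1/2}+|\beta-\beta_0|\big).
\]
Hence $\ip e{\wh\psi(\bar\beta)}=\ip e\psi+o_P(\Delta)$. Now insert \eqref{eq:res}, and note that $\ip\psi{\N_W}=o_P(n^{-1/2})$ and $\ip\psi{\dot g^T}=\E\psi\dot g^T+o_P(1)$. This proves \eqref{eq:master}.

\medskip
\noindent\emph{Step 3: the estimator.} For smooth compactly supported $\chi$, we have $\E[\{Y-g(\beta)\}\chi(W(\beta))]=0$ for all $\beta$. Differentiating at $\beta_0$ and using $\E\{\varepsilon|U\}=0$ gives $\E\{\dot g|W\}=0$. By Lemma \ref{lem:fit}(i), we may therefore take $\wh\psi=\nabla\wh G$ and $\psi=\dot g$ in \eqref{eq:master}. The left side vanishes with probability tending to one, by the first-order condition. Lemma \ref{lem:first}(ii) evaluates the last inner product, so
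\begin{equation}\label{eq:beta}
\Sigma(\bar\beta-\beta^\circ)=\Pn\omega(\varepsilon\dot g-V\dot a)+o_P(\Delta).
\end{equation}
As $\Sigma$ is nonsingular, $\Delta=O_P(n^{-1/2})$.

\medskip
\noindent\emph{Step 4: the test process.} Put $\wt\varphi_s=\varphi(s^T\nu(X,u))$ and $\wh\psi_s(\beta)=\wt\varphi_s\Kop_{\beta,u}1-\Kop_{\beta,u}\wt\varphi_s$. The operator $\Kop=\Kop_{\bar\beta,u}$ is symmetric for $\ip\cdot\cdot$. So the test process, divided by $\sqrt n$, equals
\begin{equation}\label{eq:sym}
\ip{e\,\Kop1-\Kop e}{\wt\varphi_s}=\ip e{\wh\psi_s(\bar\beta)}.
\end{equation}
By Lemma \ref{lem:fit}(iii), \eqref{eq:master} applies with $\psi=\bar f_W\varphi_s^\perp$.

We now replace $\bar f_W$ by $f_W$. By Assumption \ref{a:bias}(iii) and Lemmas \ref{lem:sums}(i) and \ref{lem:first}(i), the three terms of \eqref{eq:master} change by
\[
O_P\big(\sqrt{h\log n/n}+\log n/n\big),\qquad O_P(h\Delta),\qquad O_P(h^r\rho_H).
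\]
All three are $o_P(\Delta)$, because $h^r$ and $\rho_H$ are $o(n^{-1/4})$. By Lemma \ref{lem:first}(ii) and \eqref{eq:beta}, expression \eqref{eq:sym} therefore equals
\[
\Pn\omega(\varepsilon f_W\varphi_s^\perp-Va_s)-c_s^T(\bar\beta-\beta^\circ)+o_P(\Delta)=\Pn\omega\Psi_s+o_P(n^{-1/2}).
\]
This proves both expansions.\qed

\section{Bootstrap Analysis}\label{app:B}
\subsection{Proof of Proposition \ref{prop:boot}(ii)}
Let $S_n^{**}$ be computed from an independent copy $\xi'$ of the weights. The triple $(\Psi,\xi\Psi,\xi'\Psi)$ is a bounded centered random element of $L^2(\mu)^3$, with uncorrelated components of equal covariance. In a separable Hilbert space, normalized sums of iid centered square integrable elements converge in law to the Gaussian element with the same covariance \citep[Section 1.8]{VW}. By Appendix \ref{app:A}, $(S_n,S_n^*,S_n^{**})$ thus converges to three independent copies of a weighted sum of independent $\chi_1^2$ variables. Some weight is positive by Assumption \ref{a:extra}(iii), so the distribution function $\Phi$ of this sum is continuous.

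Let $\Phi_n^*$ be the distribution function of $S_n^*$ given the data. Then $\E\Phi_n^*(x)\to\Phi(x)$ and
\[
\E\,\Phi_n^*(x)^2=\Pr(S_n^*\le x,\,S_n^{**}\le x)\to\Phi(x)^2,
\]
so $\Phi_n^*(x)\to\Phi(x)$ in probability. For small $\epsilon>0$ choose $x_\pm$ with $\Phi(x_\pm)=1-\alpha\pm\epsilon$. With probability tending to one, $x_-\le\wh c_{1-\alpha}\le x_+$. Hence every limit point of $\Pr(S_n>\wh c_{1-\alpha})$ is within $\epsilon$ of $\alpha$.\qed

\subsection{Proof of Proposition \ref{prop:boot}(iii)}
Identity \eqref{eq:sym} and Lemmas \ref{lem:fit}(iii) and \ref{lem:cons} do not use $\mathcal H_0$. With Lemma \ref{lem:sums}(i) and Assumption \ref{a:bias}(iii), they show that \eqref{eq:sym} converges in probability, uniformly in $s$, to $\E\omega\varepsilon f_W\varphi_s^\perp$. In the bootstrap this limit is zero, so $S_n^*=o_P(n)$, and Markov's inequality gives $\wh c_{1-\alpha}=o_P(n)$.

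In the sample the limit is $m(s)=\E\varepsilon f_W\varphi_s$. Suppose that $m$ vanishes near $0$. Differentiating at $0$ shows that $\varepsilon f_W$ is orthogonal to every polynomial in the bounded variable $\nu=\nu(X,H(Z))$. Then $f_W\E\{\varepsilon|\nu\}=0$, which gives $\mathcal H_0$ because $f_W>0$ almost surely. So under $\mathcal H_1$ the continuous function $m$ is nonzero at a point in the support of $\mu$, and $S_n/n\to\int|m|^2d\mu>0$ in probability.\qed

\section{Auxiliary Lemmas}\label{app:C}
Assumptions \ref{a:sample}--\ref{a:id} are in force, and $\mathcal H_0$ is not assumed. The first lemma is standard; sharper forms of its part (ii) are in \citet{AG}.

\begin{lem}\label{lem:sums}
Let $k(o,o')$ be a function with $|k|\le\ell$ and $\sup_o\E k(o,O)^2\le\sigma^2$, where $\ell\ge1$. Put $\wt k(o,o')=k(o,o')-\E k(o,O)$.
\begin{enumerate}
\item[(i)] $\max_i|n^{-1}\sum_j\wt k(O_i,O_j)|=O_P(\sigma\sqrt{\log n/n}+\ell\log n/n)$.
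\item[(ii)] If $\E k(O,o')=0$ for all $o'$, then $n^{-2}\sum_{i,j}\wt k(O_i,O_j)=O_P(\ell\log n/n)$.
\end{enumerate}
\end{lem}

\begin{proof}
At a cost of $O(\ell/n)$, drop the terms with $i=j$ and restrict $\theta$ to a grid of polynomial size. Bernstein's inequality says that a sum of at most $n$ independent centered terms, bounded by $2\ell$ and with variances at most $\sigma^2$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2n\sigma^2+4\ell x/3)\}$. Applying it given $O_i$ and taking a union bound proves (i).

For martingale differences $\delta_j$ and $m\ge2$, we have $\|\sum_j\delta_j\|_{L^m}^2\le(m-1)\sum_j\|\delta_j\|_{L^m}^2$ \citep{Rio}. In (ii), $\wt k$ is centered in each argument. Apply the inequality to the sum over $j$, and then, given $O_j$, to the sum over $i<j$. This gives $\|\sum_{i<j}\wt k(O_i,O_j)\|_{L^m}\le2\ell mn$, and likewise for $i>j$. Take $m=\log n$. The maximum over the grid then increases the $L^m$ bound by only a constant factor.
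\end{proof}

An \emph{$A$-window of height $\ell\ge1$} is a function $k(o,o')=O(\ell)$ that depends on $o$ only through $A$, and for which $\E|k(o,O)|$ and $\E|k(O,o')|$ are bounded. It acts on vectors by $(\kop y)_i=n^{-1}\sum_j\wh t_j\,k(O_i,O_j)y_j$. In the next lemma $y$ may depend on the data in any way.

\begin{lem}[Smoothing]\label{lem:smooth}
Let $k$ be such a window. Put $\kappa_0=\sqrt{\ell\log n/n}$ and $\kappa=\kappa_0+\ell p_n$, and suppose $\kappa=O(n^{-1/4})$. If $y=y^\circ+O_P(\eta)$ for a bounded function $y^\circ(O)$, then
\[
\kop y=\E\{k(\cdot,O)y^\circ(O)\}+\T_A(\kappa+\eta).
\]
For the untrimmed average $n^{-1}\sum_jk(O_i,O_j)y_j^\circ$, the error is $\T_A(\kappa_0)$.
\end{lem}

\begin{proof}
Let $\zeta$ be bounded with $\E\{\zeta|A\}=0$, so that $\E\zeta(O)k(O,o')=0$. The error of the untrimmed average is $O_P(\kappa_0)$ by Lemma \ref{lem:sums}(i). Its inner product with $\zeta$ is $O_P(\kappa_0^2+p_n\kappa_0)$, by \eqref{eq:trim} and Lemma \ref{lem:sums}(ii) applied to $\zeta(o)k(o,o')y^\circ(o')$.

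What remains is $n^{-1}\sum_jk(O_i,O_j)v_j$, where $v=\wh t\,(y-y^\circ)-(1-\wh t\,)y^\circ$. By Lemma \ref{lem:sums}(i) and \eqref{eq:trim},
\[
\max_i\frac1n\sum_j|k(O_i,O_j)|=O_P(1),\qquad \max_j\Big|\frac1n\sum_i\wh t_i\,\zeta_ik(O_i,O_j)\Big|=O_P(\kappa).
\]
The first bound and \eqref{eq:trim} show that the remaining vector is $O_P(\eta+\ell p_n)$. Summing over $i$ first, the second shows that its inner product with $\zeta$ is $O_P(\kappa)\,\Pn|v|=O_P(\kappa(\eta+p_n))$.
\end{proof}

\begin{lem}[First step]\label{lem:first}
(i) Each of $\wh H$, $\wt H$, $\wt H^*$ equals $H+\T_Z(\rho_H)$.

(ii) Let $\psi$ be a bounded function of $U$, and $a=\E\{\psi|Z\}$. Let $v=D-\wh H$ in the sample and $v=D^*-\wh H^*$ in the bootstrap. Then
\begin{equation}\label{eq:first}
\ip\psi{u-H^\circ}=\Pn\omega Va-\ip{a-\bar a}v+o_P(n^{-1/2}).
\end{equation}
The middle term is $o_P(n^{-1/2})$ if $a-\bar a=o(n^{-1/4})$ on $\mathcal U_n$.
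\end{lem}

\begin{proof}
(i) $L(z-z')$ is a $Z$-window of height $h_H^{-p}$, with $\kappa=O(\tau^2\rho_H)$. Lemma \ref{lem:smooth} gives $\wh f_Z=\bar f_Z+\T_Z(d_H)$. So $\tau/\wh f_Z$ is within $O_P(d_H/\tau)$ of $\tau/\max\{\bar f_Z,c\tau\}$, and is a $Z$-multiplier.

Suppose $y=y^\circ+O_P(\eta)$, where $m=\E\{y^\circ|Z\}$ is $H$ or $0$. By Lemma \ref{lem:smooth}, $\Lop y-m\wh f_Z$ equals $\Bi_H$ or $0$, up to $\T_Z(\tau^2\rho_H+\eta)$. By (R2) and (R3),
\[
\Lop y/\wh f_Z=m+\T_Z(\tau\rho_H+\eta/\tau).
\]
The untrimmed version of this argument gives $\wh H-H=\T_Z(d_H/\tau)=\T_Z(\tau^2\rho_H)$. Hence $D^*=H+\xi V+O_P(\tau^2\rho_H)$, and the display gives $\wh H^*-H=\T_Z(\tau\rho_H)$. So in both cases
\begin{equation}\label{eq:v}
v=\omega V+O_P(\tau\rho_H).
\end{equation}
One more application shows that the correction $\Lop v/\wh f_Z$ is $\T_Z(\rho_H)$.

(ii) By (i), we may replace $\psi$ by $a$. The definitions give
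\[
u-H^\circ=\omega(D-H^\circ)-(v-\Lop v/\wh f_Z).
\]
The first part contributes $\Pn\omega Va+o_P(n^{-1/2})$; in the bootstrap this uses $\ip{\xi a}{\wh H-H}=o_P(n^{-1/2})$. For the second part, symmetry of $\Lop$ gives
\[
\ip a{v-\Lop v/\wh f_Z}=\ip{a-\Lop(a/\wh f_Z)}v .
\]
Lemma \ref{lem:smooth} with $y=\tau a/\wh f_Z$ yields $\Lop(a/\wh f_Z)=\bar a+\T_Z(\tau\rho_H)$. By \eqref{eq:v}, $\ip{\N_Z}v=o_P(n^{-1/2})$. This proves \eqref{eq:first} and, with (R2), the last claim.
\end{proof}

In the next two lemmas $u$ is any of $\wh H$, $\wt H$, $\wt H^*$, and we write $\delta=u-H$ and $\Kop=\Kop_{\beta,u}$. We let $y=y^\circ+O_P(\eta)$ with $\rho\le\eta\le\rho/\tau$, where $y^\circ$ is a bounded function. Both $y$ and $y^\circ$ may depend on $s$ and $\beta'$, but not on $\beta$.

\begin{lem}[Generated index]\label{lem:index}
Let $M_\beta(w)=\E y^\circ K_h(w-W(\beta))$. Then
\[
\Kop y=M_\beta(W(\beta))+\T_U(\eta),\qquad \nabla\Kop y=\nabla\{M_\beta(W(\beta))\}+\T_U(\eta/h).
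\]
At $\beta=\beta_0$ we also have $\Kop y=M(W)+\delta\,\partial_uq^T\partial_wM(W)+\T_W(\eta)$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:first}, $\delta/h=\T_Z(\rho)$. Expand $K_h(q(\beta,X_i,u_i)-q(\beta,X_j,u_j))$ in $(\delta_i,\delta_j)$ as
\[
k_0(O_i,O_j)+\frac{\delta_i}h\,k_1(O_i,O_j)+\frac{\delta_j}h\,k_2(O_i,O_j)+\text{remainder}.
\]
The $k_l$ are $U$-windows of height $h^{-d}$, with $\kappa\le\rho$. For retained $i,j$, the remainder is at most $O_P(\rho^2)\,h^{-d}\vartheta(\{W_i(\beta)-W_j(\beta)\}/h)$, for a fixed nonnegative Lipschitz $\vartheta$ of compact support. This last factor is again a window. Therefore
\[
\Kop y=\kop_0y+(\delta/h)\,\kop_1y+\kop_2(\delta y/h)+O_P(\rho^2).
\]
Apply Lemma \ref{lem:smooth} three times. The first term is $M_\beta(W(\beta))+\T_U(\eta)$. The vector $\kop_1y$ is a $U$-multiplier, so the second term is $\T_U(\rho)$. The third term smooths a vector of order $\rho$, so it is $\T_U(\rho)$. The fourth is $\T_U(\rho)$ by (R1).

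The entries of $h\nabla\Kop$ are $h^{-d}(\partial_\beta q_i-\partial_\beta q_j)^T\partial K((q_i-q_j)/h)$, with $q_i=q(\beta,X_i,u_i)$. By Assumption \ref{a:reg}(ii),(iv) they have an expansion of the same form, and the second claim follows in the same way.

At $\beta_0$, $k_0$ and $k_2$ are $W$-windows, and $\kop_1y=h\,\partial_uq^T\partial_wM(W)+O_P(\eta)$. With (R1), this gives the last claim.
\end{proof}

\begin{lem}[Fit and weights]\label{lem:fit}
Write $\wh G(\beta)=\wh G(\beta;y,u)$. If $\E\{y^\circ|U\}=\E\{Y|U\}$, then
\begin{enumerate}
\item[(i)] $\wh G(\beta)=g(\beta)+\T_U(\eta/\tau)$ and $\nabla\wh G(\beta)=\nabla g(\beta)+\N_U$;
\item[(ii)] $\wh G(\beta_0)=g+\gamma\delta+\N_W$.
\end{enumerate}
Moreover, the weight in \eqref{eq:sym} satisfies
\begin{enumerate}
\item[(iii)] $\wh\psi_s(\beta)=\bar f_\beta(W(\beta))\{\varphi_s-\iota_{s,\beta}(W(\beta))\}+\N_U$, and the leading term is bounded and uniformly Lipschitz in $\beta$.
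\end{enumerate}
\end{lem}

\begin{proof}
Let $F=\Kop1$. By Lemma \ref{lem:index} and Assumptions \ref{a:bias}(ii) and \ref{a:rates}, $F\ge c\tau/2$ at all retained points with probability tending to one, and $\tau/F$ and $\nabla F$ are $U$-multipliers. At $\beta_0$, $\tau/F$ is a $W$-multiplier. Put $Q=\Kop y-g(\beta)F$, so that $\wh G-g(\beta)=Q/F$. Note that $M_\beta-G_\beta\bar f_\beta=\Bi_\beta[G_\beta]$.

(i) Lemma \ref{lem:index}, Assumption \ref{a:bias}(ii) and (R2) give $Q=\T_U(\eta)$ and $\nabla Q=\T_U(\eta/h)$. By (R3), $Q/F=\T_U(\eta/\tau)$ and
\[
\nabla(Q/F)=\frac{\nabla Q}F-\frac{Q\,\nabla F}{F^2}=\T_U\Big(\frac\eta{h\tau}+\frac\eta{\tau^2}\Big).
\]
The last rate is $O(\rho/(h\tau^2))=o(n^{-1/4})$.

(ii) At $\beta_0$ we have $\partial_wM-G\,\partial_w\bar f=\bar f\,\partial_wG+\partial_w\Bi[G]$. So the last claim of Lemma \ref{lem:index} gives
\[
Q=\Bi[G](W)+\bar f_W\gamma\delta+\delta\,\partial_uq^T\partial_w\Bi[G](W)+\T_W(\eta).
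\]
The first term is $\T_W(\rho)$ by (R2). The third term and $(\bar f_W-F)\gamma\delta$ are $O_P(\rho^2)$. Hence $Q=F\gamma\delta+\T_W(\eta)$, and we divide by $F$.

(iii) By Taylor's formula, (R1) and (R3), $\wt\varphi_s=\varphi_s+\T_U(\rho)$, and so $\wt\varphi_sF=\varphi_s\bar f_\beta(W(\beta))+\T_U(\rho)$. Lemma \ref{lem:index} with $y=\wt\varphi_s$ and Assumption \ref{a:bias}(ii) give $\Kop\wt\varphi_s=(\iota_{s,\beta}\bar f_\beta)(W(\beta))+\T_U(\rho)$. Subtracting gives the expansion. The properties of the leading term follow from Assumptions \ref{a:reg} and \ref{a:bias}(ii).
\end{proof}

\begin{lem}[Consistency]\label{lem:cons}
In both cases of Appendix \ref{app:A}, $\bar\beta=\beta_0+o_P(1)$ and $e=\omega\varepsilon+o_P(1)$.
\end{lem}

\begin{proof}
Let $y^\circ=g+\omega\varepsilon$. It suffices to show that
\begin{equation}\label{eq:cons}
y=y^\circ+o_P(1),\qquad \wh G(\beta;y,u)=\E\{y^\circ|W(\beta)\}+o_P(1),
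\end{equation}
and that $\beta_0$ is the only minimizer of $\E[y^\circ-\E\{y^\circ|W(\beta)\}]^2$. Indeed, by Lemma \ref{lem:sums}(i) and \eqref{eq:trim}, the least squares criterion then converges to this continuous function uniformly on the compact set $B$. This gives the first claim, and \eqref{eq:cons} at $\bar\beta$ gives the second. In the sample, the two requirements are Lemma \ref{lem:fit}(i) and Assumption \ref{a:id}.

For the bootstrap, let $Y^*(\beta')$ be $Y^*$ built with $\beta'$ in place of $\wh\beta$. By Lemma \ref{lem:fit}(i), it is within $O_P(\rho/\tau)$ of $g(\beta')+\xi\{Y-g(\beta')\}$. The regression of this function on $W(\beta)$ is $m(w)=\E\{g(\beta')|W(\beta)=w\}$. As $m$ is Lipschitz, $M_\beta=m\bar f_\beta+O(h)$, and Lemma \ref{lem:index} gives
\[
\wh G(\beta;Y^*(\beta'),\wt H^*)=m(W(\beta))+O_P(h/\tau+\rho/\tau^2).
\]
Setting $\beta'=\wh\beta=\beta_0+o_P(1)$ proves \eqref{eq:cons}. The limit criterion is $\E\varepsilon^2+\E[g-\E\{g|W(\beta)\}]^2$. At any minimizer, $g$ is a function of $W(\beta)$, so $\E\{Y-g(\beta)\}^2\le\E\{Y-g\}^2$. Assumption \ref{a:id} then forces $\beta=\beta_0$.
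\end{proof}

\section{Proofs for Section \ref{sec:scope}}\label{app:D}
\subsection{Proof of Proposition \ref{prop:empty}}
Let $C$ be the Lipschitz constant, and fix a cube on which $f_Z$ has a positive lower bound. Take $\tau$ below this bound. On each line through the cube parallel to the first axis, $f_Z$ falls from above $\tau$ to $0$. It therefore lies in $[\tau/2,\tau]$ on a set of length at least $\tau/(2C)$. Integrating over these lines gives the inequality.

Conditions A(i) and B(iii) make $Z$ bounded and $f_Z$ Lipschitz on $\R^p$. The original $p_n$ is at least $\Pr\{f_Z(Z)\le3\tau/2\}\ge c'\tau^2$, where $\tau\to0$. But E(ii) and E(iii) require $h\to0$ and $p_nh^{-d-1}\tau^{-2}\to0$.\qed

\subsection{Proof of Proposition \ref{prop:example}}
(i) Let $(X,Z)$ be uniform on $[0,1]^2$. Take nonzero $H,b\in C_c^\infty(0,1)$ with $0\le H\le1$ and $|b'|\le1/4$. Let $\Lambda\in C^\infty(\R)$ have $\Lambda'>0$ on $(0,1)$ and $\Lambda'=0$ elsewhere. Set
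\begin{gather*}
q(\beta,x,u)=x+\beta\,b(x)\sin^2u,\qquad \nu(x,u)=(\Lambda(x),u),\qquad B=[1,2],\quad\beta_0=3/2,\\
Y=\Lambda(W)+\varepsilon,\qquad D=H(Z)+V,
\end{gather*}
where $\varepsilon$ and $V$ are independent fair signs, independent of $U$. Let $\varphi=\exp$, and let $\mu$ be Lebesgue measure on $\mathcal S=[-1,1]^2$. Take all bandwidths equal to $n^{-1/60}$, $\tau=1/\log n$, and $K_0$ a nonnegative product kernel. Let $K=K_H$ be a smooth kernel of order $r=r_H=20$ whose negative part has mass below $1/4$. Such a kernel is obtained by combining ten rescalings of a smooth even density with compact support, one much narrower than the others.

The map $x\mapsto q$ is an increasing diffeomorphism of $[0,1]$, equal to the identity near the endpoints. So $f_\beta$ is smooth and bounded below on $[0,1]$, and equals $1$ near the endpoints. All regressions in Assumption \ref{a:reg}(iii) are smooth. Near and beyond the endpoints they are smooth functions of $\Lambda(w)$ that do not depend on $\beta$, so they are flat at $0$ and $1$. Assumption \ref{a:bias} follows from flatness within $O(h)$ of the endpoints, and from Taylor's formula elsewhere. The smoothed densities are bounded below on the support, $p_n=0$ for large $n$, and $\rho=O(n^{-19/60}\log^3n)$. Thus Assumption \ref{a:rates} holds, while $\sqrt n\,h^{20}\to\infty$.

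If $\beta$ minimizes the criterion, then $W$ is a function of $W(\beta)$. On the event $H(Z)=0$ both equal $X$, so this function is the identity and $\beta=\beta_0$. Similarly, if $\dot g=\partial_\beta G(W)+\Lambda'(W)b(X)\sin^2H$ were zero, the same event would force $\partial_\beta G=0$. The second summand would then vanish, which it does not. So $\Sigma>0$. The functions $a_s$ and $\dot a$ are smooth functions of $H(z)$ that vanish when $H(z)=0$. Hence $\bar a=L*a=a+O(h^{20})$.

Finally, view $\pi_s=f_W\varphi_s^\perp-b_s^1$ as a function of $(x,u)$. Fix $x_0$ with $b(x_0)\ne0$, and $z_0$ with $u_0=H(z_0)>0$. Then $s\mapsto\pi_s(x_0,u_0)$ is the Laplace transform of a compactly supported signed measure. This measure has an atom at $\nu(x_0,u_0)$: the law of $\nu$ given $W$ puts mass on $\{H=0\}$, and $c_s=\E f_W\varphi_s\dot g$ contributes no atom. So
\begin{equation}\label{eq:nonzero}
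\gamma(x_0,u_0)\,\pi_s(x_0,u_0)\ne0\quad\text{for some }s\in\mathcal S .
\end{equation}
Since $\E\Psi_s^2\ge\E\pi_s^2$, continuity gives Assumption \ref{a:extra}(iii).

\medskip
(ii) Now let $H$ be $C^{20}$ and piecewise smooth, with a single break at $z_0$, where its 21st derivative jumps by $J_H\neq0$. Give $U$ the density $1+\chi(x)\lambda(z)$. Here $\chi\in C_c^\infty(0,1)$ has integral zero, and $\lambda$ is small and supported in $\{H>0\}$. Take $\lambda$ to be $C^2$ and piecewise smooth, with a single break at $z_0$, where $\lambda'''$ jumps. The checks above remain valid, except that of \ref{a:extra}(ii).

Each of $\dot a$ and $a_s-b_s^2=\E\{\gamma\pi_s|Z\}$ has the form $a=\alpha_0(H)+\alpha_1(H)\lambda$, with $\alpha_0,\alpha_1$ smooth and vanishing at $0$. Let $J_a$ be the jump of $a'''$ at $z_0$. For $a=a_s-b_s^2$, we have $\alpha_1(u_0)=\int(\gamma\pi_s)(x,u_0)\chi(x)\,dx$. When $\lambda=0$, the function $(\gamma\pi_s)(\cdot,u_0)$ is nonconstant, by \eqref{eq:nonzero} and because it vanishes near the endpoints. We can therefore choose $\chi$, and then a small $\lambda$, so that $J_a\neq0$.

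For each such $a$ we have $a-\bar a=a-L*a=O(h^3)$. On the support of this difference, $v=V+H-L*H+O_P(\sqrt{\log n/(nh)})$. Hence
\[
\ip{a-\bar a}v=\int(a-L*a)(H-L*H)\,dz+o_P(n^{-1/2}).
\]
Let $\mathcal F$ denote the Fourier transform. Integration by parts gives $\mathcal Fa(t)\overline{\mathcal FH(t)}=-J_aJ_Ht^{-26}+O(|t|^{-27})$. As $1-\mathcal FK(t)=O(\min\{1,t^{20}\})$, Parseval's identity shows that the integral equals
\[
-\frac{J_aJ_H}{2\pi}\,h^{25}\int\frac{\{1-\mathcal FK(t)\}^2}{t^{26}}\,dt+O(h^{26}).
\]
Now keep the middle term of \eqref{eq:first} in Steps 3 and 4 of Appendix \ref{app:A}. Step 3 gives $\Delta=O_P(h^{25})$. Step 4 then gives $R_n(s)=\sqrt n\,h^{25}\{C+o_P(1)\}$ with $C\ne0$. This diverges, since $\sqrt n\,h^{25}=n^{1/12}$.\qed

\end{document}
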